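# Sensor Network Localization Under the Unit Ball Rule: Topological Traps and the Limits of Rank Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether over-parameterization removes the spurious local minima of the s-stress in Sensor Network Localization (SNL) when only short distances are measured. With complete measurements, one extra dimension is known to suffice. We prove that this fails in the standard random model. For $n$ uniform nodes in a square or cube, and a radio range that is a large constant multiple of the connectivity radius, the s-stress has $n/\mathrm{polylog}(n)$ spurious local minima with high probability. This holds after adding one dimension in the plane and after adding two in space. The minima contain topological defects that are held in place by the randomness of the sample. If the region has a hole, the same lifts create a local minimum that nearly matches every measurement, although no projection of it is close to the truth. The unlifted problem has no such minimum. Finally, for every lift we construct a region in which it fails. Hence no lifting rule that depends only on the physical dimension works for all networks.

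## I. Introduction

The SNL problem asks for the positions of $n$ nodes in $\mathbb R^d$, given the distances between nodes within radio range of each other. Local search on a least-squares cost is cheap, but it often stalls. A common remedy is to search in a dimension $k>d$ and then project back. The "rank reduction" routine of Li and Sun [1] uses $k=d+2$ and performs well in their planar experiments, including those on an irregularly shaped network. Their theory covers independently sampled distances. For range-limited measurements they leave three questions open: the local landscape, the existence of spurious local minima, and the effect of over-parameterization. This paper addresses all three.

### A. Mathematical Setup

Let $d\in\{2,3\}$. A *region* is a bounded connected open set $\mathcal D\subset\mathbb R^d$ with Lipschitz boundary. The nodes $p_1,\dots,p_n$ are independent and uniform in $\mathcal D$. Under the *unit ball rule*, the distance $d_{ij}=|p_i-p_j|$ is observed exactly for the pairs in $\Omega=\{\{i,j\}:d_{ij}<r\}$. The s-stress of $Y=(y_1,\dots,y_n)\in(\mathbb R^k)^n$ is

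$$f_k(Y)=\sum_{\{i,j\}\in\Omega}\big(|y_i-y_j|^2-d_{ij}^2\big)^2. \tag{1}$$

A local minimizer is *spurious* if $f_k>0$ there. We use the normalizations

$$N=\frac{nr^d}{|\mathcal D|},\qquad \rho_{ij}=\frac{|y_i-y_j|^2-d_{ij}^2}{r^2},\qquad E=\frac{f_k}{N^2r^4}=\frac1{N^2}\sum_{\Omega}\rho_{ij}^2 .$$

Thus $N$ is comparable to the average degree. Scrambling one radio neighborhood costs $E\asymp1$, and collapsing the whole network costs $E\asymp r^{-d}$. Throughout, we assume

$$r\le r_0,\qquad N\ge C_0\log n, \tag{2}$$

where $r_0$ is small enough and $C_0$ is large enough in terms of $\mathcal D$ and $k$. With high probability, the zeros of $f_k$ are then exactly the rigid images of the ground truth (Section II-A). The failures studied here are therefore not caused by ambiguous data.

### B. Related Work

Dimension lifting has been used as a heuristic for distance problems in [1]–[3]. Its theory is well developed for complete measurements. Spurious local minima can occur for $k=d$ [4], [5]. Criscitiello, McRae, Rebjock and Boumal [5] gave the first guarantees for $k\ll n$. Criscitiello [6] showed that $k\ge2(d+1)$ excludes spurious minima, and Yan and Zhao [7] reached $k\ge d+1$. As noted in [6], the last statement can fail for a specially chosen ground truth once an edge is removed. None of these results determines the landscape of a typical range-limited network.

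Two neighboring results might suggest a positive answer. Semidefinite programming succeeds on random geometric graphs [8]. For noiseless orthogonal synchronization, two extra dimensions suffice on every connected graph [9].

We borrow several ideas from other fields. The homotopy classification of defects is classical [10]. Homotopy classes are known to produce local minimizers in Ginzburg–Landau theory [11] and in synchronization [12]. Our leave-one-out estimate is in the spirit of the isolation lemma [13]. We interpolate by moving least squares [14]. Isometric immersions of round two-spheres into the four-sphere, of which we need an explicit example, were studied by Ferus and Pinkall [15]. Our last construction is motivated by universality theorems for linkages [16] and by quadrilateral nets in quadrics [17].

### C. Major Contributions

- **(Main)** In every region, including the square and the cube, $f_{2d-1}$ has many spurious local minima with high probability whenever $r=o(n^{-1/(d+1)})$. Thus the lift $d+1$ fails in the plane, and the lift $d+2$ fails in space (Theorem III.1).
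- In every region with a hole, $f_{2d-1}$ has a spurious local minimum with uniformly small residuals and a localization error of constant order (Theorem III.2). In contrast, $f_d$ has no spurious critical point with uniformly small residuals (Theorem III.3).
- For every $k>d$ there is a fixed region in which $f_k$ has a spurious local minimum with high probability (Theorem III.4).

*Organization:* Section II introduces the tools. Section III states and discusses the theorems, and Section IV concludes. The proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the spectral norm. For sets, $|\cdot|$ is volume or cardinality. $B(x,t)$ is an open ball, and $e_1,e_2,\dots$ are the coordinate vectors. The positive constants $c,C$ depend only on $\mathcal D$ and $k$ and may change between occurrences.

## II. Background

### A. Interpolating a Configuration

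Rescale by setting $\Lambda=\mathcal D/r$, $x_i=p_i/r$ and $u_i=y_i/r$. Since $\mathcal D$ is Lipschitz, there are $s_0>0$ and $L\ge1$, independent of $r\le r_0$, with two properties. For $x\in\Lambda$, the set $B(x,1/4)\cap\Lambda$ contains a ball of radius $s_0$. Any $x,x'\in\Lambda$ are joined in $\Lambda$ by a path of length at most $L|x-x'|$.

Split the indices into two fixed halves $V_1,V_2$. Tile $\mathbb R^d$ by cubes of side $s=s_0/100$. Let $\mathcal R$ be the following event:

- every cube contains at most $Ns^d$ nodes of each half;
- every cube inside $\Lambda$ contains at least $Ns^d/4$ nodes of each half.

At most $Cn$ cubes meet $\Lambda$. Hence (2) and the Chernoff bound give $\mathbb P(\mathcal R)\ge1-n^{-2}$. All deterministic statements below are made on $\mathcal R$. Lemmas II.1–II.3 are proved in Appendix E.

**Lemma II.1.** *There are smooth functions $\lambda_j:\Lambda\to\mathbb R$, $j\in V_1$, determined by the positions of $V_1$, such that $\lambda_j$ vanishes outside $B(x_j,1/2)$ and*

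$$\sum_j\lambda_j(x)=1,\qquad \sum_j\lambda_j(x)x_j=x,\qquad |\lambda_j|+|\nabla\lambda_j|+|\nabla^2\lambda_j|\le C/N .$$

The *interpolant* of a configuration $u$ is $U(x)=\sum_{j\in V_1}\lambda_j(x)u_j$. Put $w_j=u_j-U(x_j)$, and define the local stresses

$$h_i=\frac1{N^2}\sum_{j:\{i,j\}\in\Omega}\rho_{ij}^2,\qquad h(x)=\sum_{x_i\in B(x,1/2)}h_i,\qquad \bar h(x)=\sum_{x_i\in B(x,L+1)}h_i .$$

Then $\sum_ih_i=2E$ and $\int h\le\int\bar h\le CE$.

**Lemma II.2.** *There is a constant $c_1>0$ such that the following hold for every configuration and every $x\in\Lambda$.*

*(a) $|\nabla U^T\nabla U-I|+|\nabla U^T\nabla^2U|+|\nabla^2U|^2\le C\sqrt{h}$ at $x$. If $\operatorname{dist}(x,\partial\Lambda)\ge1$, this constant depends only on $d$.*

*(b) $|w_j|^2+|\nabla U(x_j)^Tw_j|\le C\sqrt{Nh_j+h(x_j)}$ for every node $j$.*

*(c) If $\operatorname{rank}\nabla U(x)<d$, then $\sum_{i\in V_2,\ x_i\in B(x,1/2)}h_i\ge c_1$.*

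*(d) $\rho_{ij}^2\le C\big(\bar h(x_i)+Nh_i+Nh_j\big)$ for $\{i,j\}\in\Omega$.*

*(e) $N^{-2}\sum_{x_j\in B(x,1)}\big(|U(x)-u_j|^2-|x-x_j|^2\big)^2\le C\bar h(x)/N$.*

*Only (c) uses the lower bounds on $V_2$ in the definition of $\mathcal R$.*

Part (e) bounds the cost of inserting a new node. By (a) and (b), $E=0$ forces $U$ to be an affine isometry with $u_j=U(x_j)$ for all $j$. So the global minimizers are the rigid images of the ground truth. In particular, the measurement graph is connected.

### B. Twisted Fields and Traps

A *closed hypersurface* is a smooth, compact, connected, embedded hypersurface without boundary. A continuous field of $k\times d$ matrices on it is *twisted* if it has rank $d$ everywhere and is not homotopic to a constant through such fields. Among fields of rank $d$, being twisted is both an open and a closed condition. A global minimizer has constant $\nabla U$, which is not twisted.

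**Lemma II.3.** *Let $k=2d-1$. There are constants $K,t_0$ such that every $z\in\mathbb R^d$ admits a configuration $u^z$ with*

$$E(u^z)\le K\big(1+\operatorname{dist}(z,\Lambda)\big)^{d-4}.$$

*Its field $\nabla U$ is twisted on every closed hypersurface in $\Lambda$ that encloses $z$ and has distance at least $t_0$ from $z$. The lower bounds on $V_2$ are not needed.*

The configuration $u^z$ lays the network isometrically on a cone with apex $z$. Its residuals decay like $|x-z|^{-2}$, so its stress is bounded independently of the size of the network.

**Lemma II.4.** *Let $\mathcal T$ be a nonempty translation-invariant set that is open and closed in $\{E\le H\}$ and contains no global minimizer. Then $E$ attains its minimum over $\mathcal T$ at a spurious local minimizer. Every continuous path from $\mathcal T$ to a global minimizer leaves $\{E\le H\}$.*

*Proof.* The graph is connected, so $\mathcal T$ is compact modulo translations and the minimum is attained. A configuration near the minimizer either lies in $\mathcal T$ or has $E>H$. A path that starts in $\mathcal T$ and stays in $\{E\le H\}$ cannot leave $\mathcal T$. ∎

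## III. The S-Stress Under the Unit Ball Rule

### A. Spurious Local Minima in Every Region

**Theorem III.1.** *Let $\mathcal D$ be any region, let $k=2d-1$, and assume (2). Let $J$ be a positive integer with $JNr\le c$. With probability at least $1-C/J-n^{-2}$, the function $f_k$ has at least*

$$c\,(JNr)^{-d}$$

*pairwise non-congruent spurious local minimizers. Each has $E\le C$. Along any continuous path from one of them to a global minimizer, $E$ rises at least $c/N$ above its initial value.*

*Proof.* See Appendix A. ∎

If $r=o(n^{-1/(d+1)})$, then $Nr\to0$. Choosing $J\approx(Nr)^{-1/2}$ shows that the number of spurious minima tends to infinity in probability. In the usual regime $r=\alpha(\log n/n)^{1/d}$, with $\alpha$ any sufficiently large constant, the choice $J=\lceil\log n\rceil$ gives at least $c_\alpha n/(\log n)^{2d+1}$ of them.

Topology alone does not prove this, because in a square the apex of the cone can simply be moved out through the boundary. However, the apex releases only a bounded amount of stress over a journey of order $1/r$ radio ranges. The proof shows that such a small slope cannot overcome the fluctuations caused by individual nodes.

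The space of $k\times d$ matrices of rank $d$ is $(k-d-1)$-connected. Hence no field on a $(d-1)$-sphere is twisted once $k\ge2d$. In the plane, $2d$ equals the lift $d+2$ chosen empirically in [1]. In space, it is one larger.

### B. Regions with a Hole

We say that $\mathcal D$ *has a hole* if it contains a closed hypersurface enclosing a point outside $\overline{\mathcal D}$.

**Theorem III.2.** *Let $\mathcal D$ have a hole, let $k=2d-1$, and assume (2). With probability at least $1-n^{-2}$, there is a spurious local minimizer $Y$ with the following properties.*

1. *$E\le Cr^{4-d}$ and $\max_\Omega|\rho_{ij}|\le Cr^{2-d/2}$.*
2. *Every continuous path from $Y$ to a global minimizer reaches $E\ge c$.*
3. *$\frac1n\sum_i|Py_i+b-p_i|^2\ge c$ for all $b\in\mathbb R^d$ and all $P\in\mathbb R^{d\times k}$ with $\|P\|\le1$.*

*Proof.* See Appendix B. ∎

There is no upper bound on $N$, so adding sensors does not remove this minimizer. Property 3 covers singular value truncation followed by any rigid alignment.

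### C. The Attractive Region Without Lifting

**Theorem III.3.** *Let $\mathcal D$ be any region, let $k=d$, and assume (2). With probability at least $1-n^{-2}$, every $Y$ with $\max_\Omega|\rho_{ij}|\le c$ satisfies*

$$\langle\nabla f_d(Y),\,Y-Y^\circ\rangle\ge f_d(Y)$$

*for some rigid image $Y^\circ$ of the ground truth. In particular, every critical point in this set is a global minimizer.*

*Proof.* See Appendix C. ∎

The tolerance $c$ does not depend on $n$ or $r$. Together with Theorem III.2, this shows that lifting can *create* traps at a level of accuracy where the original problem has none.

### D. The Shape of the Network

**Theorem III.4.** *For each $d\in\{2,3\}$ and each $k>d$, there is a region $\mathcal D\subset\mathbb R^d$ such that, under (2), $f_k$ has a spurious local minimizer with probability at least $1-n^{-2}$.*

*Proof.* See Appendix D. ∎

The region is fixed before $n$ and $r$ are chosen. It consists of stiff parts joined by narrow corridors, and it behaves like a mechanical linkage with two isolated positions in $\mathbb R^k$. The case $d=2$, $k=4$ shows that the lift $d+2$ also fails for some planar regions.

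## IV. Conclusion and Discussion

The one-extra-dimension theorem for complete measurements does not extend to random range-limited networks. A guarantee valid for all $k\ge k_0$ requires $k_0\ge2d$ even in the square and the cube, and no $k_0$ serves all regions. The following questions are not settled here.

- **Convex regions:** We do not know whether $k=2d$, or any $k$ independent of $n$ and $r$, removes all spurious minima in the square or cube. Theorem III.1 also leaves out the case $d=3$, $k=4$.
- **Initialization:** Our theorems concern the landscape. They do not estimate how often a given initialization enters a trap, or whether further descent after truncation escapes it.
- **Anchors:** Long-range measurements between anchors are not part of our model and may remove some traps.

## Appendix A: Proof of Theorem III.1

We first construct one minimizer inside a prescribed ball, and then count.

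Choose $\eta=c/N$ so that, on $\mathcal R$, every ball of radius $1/2$ contains at most $c_1/(4\eta)$ nodes. Put $q=2\lceil K/\eta\rceil$ and $m=(q+1)J$. Fix a deterministic ball $B(z,t_0+m+1)\subset\Lambda$. Its radius is at most $CJN$.

For $t=1,\dots,m$, let $\Sigma_t=\partial B(z,t_0+t)$. Define

$$\Theta(u)=\{t:\nabla U\text{ is twisted on }\Sigma_t\},\qquad \mathcal A_j=\{u:|\Theta(u)|\ge j\},\qquad M_j=\inf_{\mathcal A_j}E .$$

By Lemma II.3,

$$0\le M_1\le\dots\le M_m\le K. \tag{3}$$

Let $S_j$ be the set of $t$ for which some $u\in\overline{\mathcal A_j}$ with $E(u)\le M_j+2\eta$ has $\operatorname{rank}\nabla U<d$ at a point of $\Sigma_t$. The key step is that $S_j$ is small, even though it is a union over *all* near-minimizers.

**Lemma A.1.** *For each $j$ there is a random variable $Z_j\ge0$ such that $\mathbb E[1_{\mathcal R}Z_j]\le C$ and, on $\mathcal R$, $|S_j|\le2Z_j/c_1$.*

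*Proof.* Membership in $\mathcal A_j$ involves only the nodes of $V_1$. For $i\in V_2$, we may therefore define $M_j^{(i)}\le M_j$ as the same infimum with node $i$ and its edges deleted, keeping $N$ unchanged. Set

$$Z_j=\sum_{i\in V_2}\big(M_j-M_j^{(i)}\big).$$

Let $t\in S_j$, with witness $u$ and singular point $x\in\Sigma_t$. Deleting node $i$ from $u$ and using continuity of the stress gives $M_j^{(i)}\le E(u)-h_i$. Hence $M_j-M_j^{(i)}\ge h_i-2\eta$. By Lemma II.2(c) and the choice of $\eta$, the nodes of $V_2$ in $B(x,1/2)$ contribute at least $c_1/2$ to $Z_j$. These balls are disjoint for different $t$. This proves the bound on $|S_j|$.

Now fix $i\in V_2$. Let $\mathcal R_i\supset\mathcal R$ be the event that $V_1$ satisfies both occupancy bounds and $V_2\setminus\{i\}$ satisfies the upper bounds. Condition on all positions except $x_i$, and suppose that $\mathcal R_i$ holds. Then $M_j^{(i)}\le K$ by Lemma II.3.

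For $\epsilon>0$, choose a configuration of the other nodes that lies in $\mathcal A_j$ and has stress at most $M_j^{(i)}+\epsilon$. This choice does not depend on $x_i$. Extend it by $u_i=U(x_i)$. The point $x_i$ has density $N/n$ on $\Lambda$, so Lemma II.2(e) bounds the expected added stress by

$$\frac Nn\int_\Lambda\frac{C\bar h(x)}N\,dx\le\frac{C(K+\epsilon)}n .$$

Letting $\epsilon\to0$ gives $\mathbb E[1_{\mathcal R_i}(M_j-M_j^{(i)})]\le C/n$. Summing over $i$ finishes the proof. ∎

**Constructing a trap.** Consider the $q$ indices $j=J,2J,\dots,qJ$. By (3), fewer than $q/2$ of them satisfy $M_{j+J}-M_j>\eta$. By Lemma A.1, each of them satisfies $\mathbb P(\mathcal R,\ Z_j>c_1J/2)\le C/J$. By Markov's inequality, the probability that $\mathcal R$ holds and at least $q/2$ of them have $Z_j>c_1J/2$ is at most $C/J$. So on $\mathcal R$, outside an event of probability $C/J$, some $j$ satisfies

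$$M_{j+J}\le M_j+\eta,\qquad |S_j|\le J .$$

Choose $u^0\in\mathcal A_{j+J}$ with $E(u^0)\le M_j+3\eta/2$. The set $G=\Theta(u^0)\setminus S_j$ has at least $j$ elements. Define

$$\mathcal T=\{u:\ E(u)\le M_j+2\eta,\ G\subset\Theta(u)\}\subset\mathcal A_j .$$

This set contains $u^0$, contains no global minimizer, and is open in $\{E\le M_j+2\eta\}$.

It is also closed. A limit $u$ of points of $\mathcal T$ lies in $\overline{\mathcal A_j}$ and has $E(u)\le M_j+2\eta$. Since $G\cap S_j=\emptyset$, its field $\nabla U$ has rank $d$ on $\Sigma_t$ for every $t\in G$. Being a limit of twisted fields, it is twisted there.

Lemma II.4 now gives a spurious local minimizer with $E\le K+2\eta$ and a barrier of at least $\eta/2$.

**Counting.** A field of rank $d$ on a closed ball is not twisted on its boundary. So $\nabla U$ for this minimizer is singular somewhere in $B(z,t_0+m)$. By Lemma II.2(c), the nodes in $B(z,t_0+m+1)$ have $\sum h_i\ge c_1$.

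If $JNr\le c$, then $\Lambda$ contains $\nu\ge c(JNr)^{-d}$ disjoint balls of the required radius. By Markov's inequality, the construction succeeds in at least $\nu/2$ of them with probability at least $1-C/J-n^{-2}$. The $h_i$ are invariant under rigid motions and sum to at most $2(K+2\eta)$. Hence one congruence class can arise from at most $C$ of the balls, and there are at least $c\nu$ classes. ∎

## Appendix B: Proof of Theorem III.2

After rescaling, $\Lambda$ contains a closed hypersurface $\Sigma$ enclosing a point $z$ with $\operatorname{dist}(z,\Lambda)\ge c/r$. By Lemma II.2(c), $\nabla U$ has rank $d$ everywhere whenever $E\le c_1/4$. Therefore

$$\mathcal T=\{u:\ E(u)\le c_1/4,\ \nabla U\text{ is twisted on }\Sigma\}$$

is open and closed in $\{E\le c_1/4\}$. It contains $u^z$, whose stress is at most $Cr^{4-d}$. Let $u$ minimize $E$ over $\mathcal T$. Lemma II.4 shows that $u$ is a spurious local minimizer with $E\le Cr^{4-d}$, and that property 2 holds.

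To bound the residuals, replace a single $u_i$ by $U(x_i)$. By Lemma II.2(b), this changes $\nabla U$ by at most $C|w_i|/N\le CE^{1/4}$. By (a), the singular values of $\nabla U$ are close to one. For small $r_0$ the field therefore remains twisted, and minimality shows that the replacement cannot lower $E$. Part (e) then gives $h_i\le CE/N$. This holds for every $i$, so (d) gives $\rho_{ij}^2\le CE$. Property 1 follows.

For property 3, let $\delta$ denote the mean squared error in its statement. Define on $\mathcal D$

$$Q(p)=rPU(p/r)+b-p=\sum_j\lambda_j(p/r)\,(Py_j+b-p_j).$$

Lemmas II.1 and II.2(a) give

$$\int_{\mathcal D}|Q|^2\le C\delta,\qquad \int_{\mathcal D}|\nabla^2Q|^4\le Cr^{d-4}E\le C .$$

Since $d<4$, the space $W^{2,4}(\mathcal D)$ embeds compactly in $C^1(\overline{\mathcal D})$. So there is $c>0$ such that $\delta<c$ forces $\|\nabla Q\|=\|P\nabla U-I\|<1$ everywhere. But $\{F:\|PF-I\|<1\}$ is a convex set of matrices of rank $d$, and a field with values in it is not twisted. Hence $\delta\ge c$. ∎

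## Appendix C: Proof of Theorem III.3

We use the geometric rigidity estimate of Friesecke, James and Müller [18], in its $L^p$ form [19, Sec. 2.4] with $p=4$. It states that for a region $\mathcal D$ and $U\in W^{1,4}(\mathcal D;\mathbb R^d)$, some $O\in SO(d)$ satisfies

$$\int|\nabla U-O|^4\le C\int\operatorname{dist}^4(\nabla U,SO(d)).$$

The constant depends only on the region and is unchanged by dilating it.

Let $\epsilon=\max_\Omega|\rho_{ij}|$, so that $\bar h\le C\epsilon^2$ and $Nh_i\le C\epsilon^2$. For small $\epsilon$, Lemma II.2(a) shows that the square matrix $\nabla U$ has a bounded inverse. Parts (a) and (b) then improve to

$$|\nabla^2U|\le C\sqrt h,\qquad |w_j|\le C\sqrt{Nh_j+h(x_j)} . \tag{4}$$

The determinant of $\nabla U$ has constant sign, which we make positive by a reflection. Then $\operatorname{dist}(\nabla U,SO(d))\le C\sqrt h$. After a rotation, geometric rigidity gives

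$$\int_\Lambda|\nabla U-I|^4\le C\int h^2\le C\epsilon^2E .$$

Put $\Delta_i=u_i-x_i$. For $\{i,j\}\in\Omega$ and $x\in B(x_i,1/4)\cap\Lambda$, integrating (4) along paths from $x_i$ gives

$$|\Delta_i-\Delta_j|\le|\nabla U(x)-I|+C\sqrt{\bar h(x_i)+Nh_i+Nh_j}\,.$$

Take fourth powers, average over $x$, and sum over the edges. Every unit ball contains at most $CN$ nodes, so

$$N^{-2}\sum_\Omega|\Delta_i-\Delta_j|^4\le C\epsilon^2E .$$

Finally, $2\langle u_i-u_j,\Delta_i-\Delta_j\rangle=\rho_{ij}+|\Delta_i-\Delta_j|^2$. By Cauchy–Schwarz,

$$\langle\nabla E(u),\Delta\rangle=\frac2{N^2}\sum_\Omega\rho_{ij}\big(\rho_{ij}+|\Delta_i-\Delta_j|^2\big)\ge(2-C\epsilon)E\ge E .$$

Undoing the rescaling and the orthogonal transformation proves the claim. ∎

## Appendix D: Proof of Theorem III.4

### A. A Planar Linkage with Two Positions

A *linkage* is a finite connected graph with a real number $\tau_\pi$ on each edge $\pi$. Its vertices are called *rods* and its edges *pins*. A *realization* assigns to each rod $R$ an affine map $g_R:\mathbb R\to\mathbb R^k$ of unit speed, such that $g_R(\tau_\pi)=g_{R'}(\tau_\pi)$ for each pin $\pi=\{R,R'\}$. Its *spread* is $\max_{R,R'}|\dot g_R-\dot g_{R'}|$.

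**Lemma D.1.** *For every $k\ge3$ there is a linkage, with a planar graph and distinct $\tau_\pi$, that has exactly two realizations in $\mathbb R^k$ up to rigid motions. Their spreads are $0$ and some $\delta_0>0$.*

*Proof.* Equip $\mathbb R^k\times\mathbb R$ with the Lorentz form $\mathfrak q(\sigma,\tau)=|\sigma|^2-\tau^2$. We use the same letter for a quadratic form and its bilinear form. Two non-proportional null vectors have nonzero $\mathfrak q$-product.

Our rods will be affine lines with null directions. Our pins will be designated intersection points, and $\tau_\pi$ will be the last coordinate of $\pi$. A *chain* is a sequence of rods $R_0,\dots,R_k$ whose directions $a_0,\dots,a_k$ form a basis, together with pins $\pi_j\in R_{j-1}\cap R_j$. Null vectors span the space, so we can start from a chain whose pins have distinct $\tau$-values.

*Moves.* Fix $1\le j\le k-1$ and normalize $a_j=\pi_{j+1}-\pi_j$. A move at $j$ adds the pins $\pi_j-sa_{j-1}\in R_{j-1}$ and $\pi_{j+1}+ta_{j+1}\in R_{j+1}$, and the rod through them. The new direction is $a'=a_j+sa_{j-1}+ta_{j+1}$. It is null exactly when

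$$s\alpha+t\beta+st\gamma=0, \tag{5}$$

where $\alpha=\mathfrak q(a_{j-1},a_j)$, $\beta=\mathfrak q(a_j,a_{j+1})$ and $\gamma=\mathfrak q(a_{j-1},a_{j+1})$ are nonzero. We therefore take $t=-s\alpha/(\beta+s\gamma)$.

The two new pins have different $\tau$-values, because $a'$ is a nonzero null vector. We require these values to differ from all earlier ones as well. This excludes only finitely many $s$, including $s=0$. The new rod replaces $R_j$ in the chain, while $R_j$ remains in the linkage. The graph stays planar, since the new vertex can be drawn above the current chain.

*Forms vanishing on the rods.* Choose a finite sequence of moves that minimizes the dimension of the space of quadratic forms vanishing on all rod directions. This is our linkage. Let $\mathfrak p$ be a form in that space. By minimality, $\mathfrak p$ also vanishes on the directions of every chain reachable by further moves. We claim that $\mathfrak p$ is a multiple of $\mathfrak q$.

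Fix a reachable chain and an index $j$. Let $\alpha',\beta',\gamma'$ be the corresponding products for $\mathfrak p$. Then $s\alpha'+t\beta'+st\gamma'=0$ for infinitely many solutions of (5). Substituting for $t$ gives $\alpha'\beta=\alpha\beta'$ and $\alpha'\gamma=\alpha\gamma'$. Hence $\mathfrak p=\theta\mathfrak q$ on the span of $a_{j-1},a_j,a_{j+1}$, for some $\theta$.

Consecutive triples share a pair with nonzero $\mathfrak q$-product, so $\theta$ does not depend on $j$. A move preserves the span of its triple, so $\theta$ does not depend on the chain either. Thus $\mathfrak p'=\mathfrak p-\theta\mathfrak q$ satisfies $\mathfrak p'(a_i,a_l)=0$ for $|i-l|\le2$ in every reachable chain.

Suppose this holds for $|i-l|\le m$, where $m\ge2$. For $l=i+m+1$, a move at $i+1$ gives

$$0=\mathfrak p'(a_{i+1}+sa_i+ta_{i+2},\,a_l)=s\,\mathfrak p'(a_i,a_l).$$

By induction, $\mathfrak p'=0$, which proves the claim.

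*Realizations.* Parameterize each rod by $\tau$. Given a realization, there is an affine map $T:\mathbb R^{k+1}\to\mathbb R^k$ that agrees with it on the initial chain. Each later rod has two pins on earlier rods, so $T$ agrees with the realization on every rod.

Let $T_0$ be the linear part of $T$. The form $|T_0(\sigma,\tau)|^2-\tau^2$ vanishes on all rod directions. By the claim,

$$|T_0(\sigma,\tau)|^2=\theta|\sigma|^2+(1-\theta)\tau^2 .$$

The left side has rank at most $k$, so $\theta\in\{0,1\}$. The value of $\theta$ determines the realization up to a rigid motion. Both values occur, through $T=\tau e_1$ and $T=\sigma$. The first has spread zero. In the second, the vectors $\dot g_R$ span $\mathbb R^k$, so the spread is positive. ∎

By compactness, there is $\epsilon\in(0,1)$ with the following property.

**(P)** If affine maps $g_R$ have speeds within $\epsilon$ of one and satisfy every pin equation up to an error of $6\epsilon$, then their spread is not $\delta_0/2$.

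### B. Bending a Corridor

Call a map $\Psi$ *isometric* if $\nabla\Psi^T\nabla\Psi=I$.

**Lemma D.2.** *Let $k>d$, and let $G,G':\mathbb R^d\to\mathbb R^k$ be affine isometries with $|G'(a')-G(a)|<|a'-a|$. Then there is a smooth isometric map on a neighborhood of the segment $[a,a']$ that equals $G$ near $a$ and $G'$ near $a'$.*

*Proof.* Let $v$ be the unit direction of the segment. We proceed along the segment and write $F$ for the current gradient. Take a unit vector $\nu$ with $\nu\cdot v>0$, and a unit vector $\xi\perp\operatorname{im}F$. A *bend* is a map

$$x\mapsto\Gamma(\nu\cdot x)+F\big(x-(\nu\cdot x)\nu\big).$$

Here $\Gamma$ is a smooth unit-speed curve in a plane parallel to $F\nu$ and $\xi$. It starts in direction $F\nu$ and is straight outside an interval. A bend is isometric, and it is affine on each side of a slab. It can rotate $F\nu$ toward $\xi$ by any angle within an arbitrarily thin slab.

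Take $\nu$ from an orthonormal basis whose members all satisfy $\nu\cdot v>0$. Rotations in the coordinate planes $(i,l)$ with $i\le d<l$ generate $SO(k)$, which acts transitively on orthonormal $d$-frames. So finitely many bends take any gradient to any other.

A bend with $\nu=v$ and length $\ell$ can also restore $F$ while producing any displacement $sFv$ with $|s|<\ell$. To see this, take the tangent angle of $\Gamma$ to be compactly supported and odd about the midpoint, and vary its amplitude. Call such a bend a *run*.

Let $X=G'(a')-G(a)$. Use bends of total length $\delta$, including small gaps, to visit gradients with $Fv$ parallel to $X,e_1,\dots,e_k$ in turn, and then to reach $\nabla G'$. These bends produce a displacement of norm at most $\delta$. Insert a run of length $|X|+\delta$ to produce $X$, and $k$ runs of length $2\delta$ to cancel that displacement.

For small $\delta$, the total length is less than $|a'-a|$. Lengthen one run, keeping its displacement, to obtain equality. The slabs are disjoint near the segment, so the pieces fit together. ∎

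### C. The Region and the Trap

Let $\ell_\pi$ be the segment with endpoints $\tau_\pi e_1\pm(\epsilon/2)e_2$. These segments are disjoint. Draw the graph of Lemma D.1 in $\mathbb R^2\subset\mathbb R^d$, with non-crossing polygonal edges, so that each edge $\pi$ contains $\ell_\pi$ in its interior. Any polygonal plane drawing can be put in this form by a piecewise linear homeomorphism. Removing the open segments leaves disjoint trees $T_R$, one for each rod.

Extend the realization of spread $\delta_0$ to affine isometries $G_R:\mathbb R^d\to\mathbb R^k$ with $G_R(\tau e_1)=g_R(\tau)$. Since $k\ge3$, we can make the vectors $\partial_2G_R$ pairwise distinct. For $\pi=\{R,R'\}$, the endpoints of $\ell_\pi$ then have images at distance

$$\tfrac\epsilon2\,|\partial_2G_R+\partial_2G_{R'}|<\epsilon .$$

Lemma D.2 gives a smooth isometric map $\Psi$ on a neighborhood of the whole drawing that equals $G_R$ near $T_R$.

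Choose connected polyhedral Lipschitz neighborhoods $\mathcal B_R\supset T_R$ with disjoint closures, such that $\Psi=G_R$ near $\overline{\mathcal B_R}$ and the segments cross their faces perpendicularly. Let $\mathcal D$ be the union of the $\mathcal B_R$ and of rectangular corridors of width $b$ around the $\ell_\pi$. For small $b$, this is a region. Below, $C'$ denotes constants independent of $b$, and $r_0$ is chosen after $b$.

*A gap in the sublevel set.* Let $\gamma\in(0,1)$ and suppose $E(u)\le\gamma r^{4-d}$. Set $W(p)=rU(p/r)$, and fix points $q_R\in T_R$. Fix also a connected Lipschitz neighborhood of $T_R$ compactly contained in $\mathcal B_R$. On it, the interior form of Lemma II.2(a) gives $\int|\nabla^2W|^4\le C'\gamma$.

By Morrey's inequality, $W$ differs on $T_R$ by at most $C'\gamma^{1/4}$ from its first-order Taylor polynomial $L_R$ at $q_R$. Fix $\gamma$, independently of $b$, so that this error is at most $\epsilon$.

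For small $r_0$, Lemma II.2(a) also gives $|\nabla W^T\nabla W-I|\le Cr^{2-d/2}\le\epsilon$ throughout $\mathcal D$. In particular, $W$ is 2-Lipschitz along each $\ell_\pi$. The maps $\tau\mapsto L_R(\tau e_1)$ therefore have speeds within $\epsilon$ of one and satisfy the pin equations up to $6\epsilon$. By (P), the continuous function

$$D(u)=\max_{R,R'}|\partial_1W(q_R)-\partial_1W(q_{R'})|$$

never equals $\delta_0/2$ on $\{E\le\gamma r^{4-d}\}$. Hence

$$\mathcal T=\{u:\ E(u)\le\gamma r^{4-d},\ D(u)>\delta_0/2\}$$

is open and closed in this sublevel set. It contains no global minimizer, since those have $D=0$.

*The trap is nonempty.* Take $y_i=\Psi(p_i)$. Then $W=G_R$ near $q_R$, so $D=\delta_0$. Residuals vanish on edges inside a single $\mathcal B_R$. All other edges have an endpoint in a corridor, so there are at most $C'N^2b^{d-1}r^{-d}$ of them. Each has $|\rho_{ij}|\le C'r^2$, by identity (7) of Appendix E. Thus

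$$E\le C'b^{d-1}r^{4-d}\le\gamma r^{4-d}$$

once $b$ is small. Lemma II.4 completes the proof. ∎

## Appendix E: Proofs of the Auxiliary Lemmas

### A. Proof of Lemma II.1

Fix a smooth $\chi\ge0$ that is supported in $B(0,1/2)$ and equals one on $B(0,1/4)$. With $v_j=(1,x_j-x)\in\mathbb R^{d+1}$, define

$$H(x)=\sum_{j\in V_1}\chi(x_j-x)v_jv_j^T,\qquad \lambda_j(x)=\chi(x_j-x)\,e_1^TH(x)^{-1}v_j .$$

The set $B(x,1/4)\cap\Lambda$ contains a ball of radius $s_0$. For any unit vector $a\in\mathbb R^{d+1}$, the affine function $x'\mapsto a\cdot(1,x'-x)$ has absolute value at least $c$ on some sub-ball of radius $s_0/4$. That sub-ball contains at least $cN$ nodes of $V_1$. Hence $H\succeq cNI$.

The first two derivatives of $H$ are $O(N)$, which gives the bounds on $\lambda_j$. The identity $\sum_j\lambda_jv_j=e_1$ gives the two reproducing properties. If $\operatorname{dist}(x,\partial\Lambda)\ge1$, the argument works with $1/4$ in place of $s_0$, so the constants depend only on $d$. ∎

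### B. Proof of Lemma II.2

All pairs of nodes in $B(x,1/2)$ are observed. Let $\alpha,\beta$ be coefficient vectors on these nodes, each with sum zero. Expanding the squared distances gives

$$\Big\langle\sum_i\alpha_iu_i,\sum_j\beta_ju_j\Big\rangle-\Big\langle\sum_i\alpha_ix_i,\sum_j\beta_jx_j\Big\rangle=-\frac12\sum_{i,j}\alpha_i\beta_j\rho_{ij}. \tag{6}$$

For (a), take $\alpha$ and $\beta$ among the first and second partial derivatives of $\lambda(x)$. They have norm $O(N^{-1/2})$, so the right side of (6) is $O(\sqrt{h(x)})$. On the left side, use $\sum_j\partial_l\lambda_j\,x_j=e_l$ and $\sum_j\partial_l\partial_m\lambda_j\,x_j=0$.

For (b), take $x=x_j$ and $\alpha=e_j-\lambda(x_j)$. Then $\sum\alpha_iu_i=w_j$ and $\sum\alpha_ix_i=0$. Apply (6) with $\beta=\alpha$ and with $\beta=\partial_l\lambda(x_j)$. Since $\rho_{jj}=0$, the terms coming from $e_j$ are bounded by $CN^{-1}\sum_i|\rho_{ij}|\le C\sqrt{Nh_j}$. The other terms are bounded as in (a).

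For (c), construct weights $\mu_i$ from $V_2$ as in Lemma II.1, and set $\tilde U=\sum_i\mu_iu_i$. By (6),

$$|\nabla\tilde U(x)^T\nabla U(x)-I|^2\le C\sum_{i\in V_2,\ x_i\in B(x,1/2)}h_i .$$

The left side is at least one when $\nabla U(x)$ has a kernel.

For (d) and (e), let $|x-x'|<1$ and join $x$ to $x'$ by a path of length at most $L$. Write $\bar h=\bar h(x)$, which dominates $h$ along the path. By (a), any two points $\xi,\xi'$ of the path satisfy

$$|\nabla U(\xi)-\nabla U(\xi')|\le C\bar h^{1/4},\qquad\text{and hence}\qquad |\nabla U(\xi)^T\nabla^2U(\xi')|\le C\bar h^{1/2}.$$

Integrating twice, the remainder $T=U(x')-U(x)-\nabla U(x)(x'-x)$ satisfies $|T|^2+|\nabla U(x)^TT|\le C\bar h^{1/2}$. The same bound holds for the expansion at $x'$. Consequently, for any $w,w'\in\mathbb R^k$,

$$\Big||U(x)+w-U(x')-w'|^2-|x-x'|^2\Big|\le C\Big(\bar h^{1/2}+|w|^2+|\nabla U(x)^Tw|+|w'|^2+|\nabla U(x')^Tw'|\Big).$$

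Take $(x',w')=(x_j,w_j)$ and use (b). The choice $(x,w)=(x_i,w_i)$ gives (d). The choice $w=0$, squared and summed over the at most $CN$ nodes in $B(x,1)$, gives (e). ∎

### C. Proof of Lemma II.3

We construct a $C^{1,1}$ isometric immersion $\varphi:S^{d-1}\to S^{2d-2}$ between unit spheres. Its cone $\Phi(x)=|x|\varphi(x/|x|)$ is then isometric away from the origin. We show that $\nabla\Phi$ is twisted on every closed hypersurface enclosing the origin. Note that $\nabla\Phi$ is constant along rays, and that the radial projection of such a hypersurface onto $S^{d-1}$ has degree $\pm1$.

*The case $d=2$.* Take $\varphi(\theta)=(\tfrac12e^{2\mathrm i\theta},\tfrac{\sqrt3}2)\in\mathbb C\times\mathbb R$. Complete $\nabla\Phi$ to a rotation matrix by the cross product of its columns. Along the unit circle this gives the loop $R_{2\theta}OR_{-\theta}$, where $O$ is constant and $R_\theta$ is rotation about the third axis. Its class in $\pi_1(SO(3))=\mathbb Z/2$ is $2-1\ne0$. The $3\times2$ matrices of rank two deformation retract onto the orthonormal frames, which form $SO(3)$. So the field is twisted.

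*The case $d=3$.* Use colatitude $s$ and longitude $\theta$, and let primes denote $d/ds$. With $t=\sin^2s$, put

$$a_1=\sqrt{t-\tfrac23t^2},\qquad a_2=\frac t{\sqrt6},\qquad a_3=\sqrt{1-t+\tfrac12t^2}.$$

Then $a_1^2+a_2^2+a_3^2=1$ and $a_1^2+4a_2^2=t$. Using $t'^2=4t(1-t)$, one finds

$$1-a_1'^2-a_2'^2-a_3'^2=t\,g(t),\qquad g(t)=\frac{4(1-t)^2}{3-2t}+1-\frac{(1-t)^3}{1-t+t^2/2}.$$

The function $g$ is smooth and positive on $[0,1]$. Let $\omega=\sqrt{6g}/a_1$, and choose phases on $(0,\pi)$ with $\alpha'=-t\omega/3$ and $\beta'=(1-2t/3)\omega$. They satisfy

$$a_1^2\alpha'+2a_2^2\beta'=0,\qquad a_1^2\alpha'^2+a_2^2\beta'^2=tg .$$

Define

$$\varphi=\big(a_1e^{\mathrm i(\theta+\alpha)},\ a_2e^{\mathrm i(2\theta+\beta)},\ a_3\big)\in\mathbb C\times\mathbb C\times\mathbb R .$$

The identities above say that $|\varphi|=|\partial_s\varphi|=1$, $|\partial_\theta\varphi|=\sin s$ and $\partial_s\varphi\perp\partial_\theta\varphi$. So $\varphi$ is isometric.

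Near either pole, use the coordinate $\zeta=\sin s\,e^{\mathrm i\theta}$. Then

$$\varphi=\Big(\zeta\sqrt{1-\tfrac23|\zeta|^2}\;e^{\mathrm i\alpha},\ \zeta^2e^{\mathrm i\beta}/\sqrt6,\ a_3\Big).$$

We have $\alpha'=O(|\zeta|)$, $\alpha''=O(1)$, $\beta'=O(|\zeta|^{-1})$ and $\beta''=O(|\zeta|^{-2})$. Hence the second derivatives of $\varphi$ in $\zeta$ are bounded, and $\varphi$ extends to a $C^{1,1}$ map on $S^2$.

Consider the plane bundle $\mathcal N=(\operatorname{im}\nabla\Phi)^\perp$ over $S^2$, oriented by $\det(\nabla\Phi,n_1,n_2)>0$. At both poles, $(\partial_1\Phi,\partial_2\Phi)$ is a positive basis of the first factor $\mathbb C$. The vector $\partial_3\Phi$ is $(0,0,1)$ at the north pole and $(0,0,-1)$ at the south pole. So both polar fibers equal the second factor $\mathbb C$, with opposite orientations.

Rotation by $\theta$ acts on $\mathcal N$ through $\operatorname{diag}(e^{\mathrm i\theta},e^{2\mathrm i\theta},1)$. Take a unit section along one meridian and sweep it around by this action. If $\mathcal N$ had a global oriented frame, the winding number of this section would be the same on every latitude. But it is $2$ at one pole and $-2$ at the other. Thus $\mathcal N$ has nonzero Euler class, and so does its pullback by any map of degree $\pm1$. A field homotopic to a constant has a trivial normal bundle, so $\nabla\Phi$ is twisted.

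*Sampling the cone.* Set $u_i^z=\Phi(x_i-z)$. A map $\Psi$ that is isometric along the segment $\xi_a=x+a(x'-x)$, $0\le a\le1$, satisfies

$$|x-x'|^2-|\Psi(x)-\Psi(x')|^2=\frac12\int_0^1\!\!\int_0^1\big|(\nabla\Psi(\xi_a)-\nabla\Psi(\xi_b))(x'-x)\big|^2\,da\,db. \tag{7}$$

The cone $\Phi$ is 1-Lipschitz, and $|\nabla^2\Phi(x)|\le C/|x|$ almost everywhere. Hence $|\rho_{ij}|\le C(1+|x_i-z|)^{-2}$ on $\Omega$. Each unit cube meets at most $CN^2$ edges. Summing $(1+|x-z|)^{-4}$ over the unit cubes that meet $\Lambda$ gives the stress bound, because $d<4$.

Finally, the weights $\lambda_j$ reproduce affine maps, so $\|\nabla U(x)-\nabla\Phi(x-z)\|\le C/|x-z|$ for $|x-z|\ge1$. For $|x-z|\ge t_0$, with $t_0$ large, this is less than one. The straight-line homotopy between the two fields then has rank $d$ throughout, so $\nabla U$ is twisted as claimed. ∎
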